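# Specification tests from many small samples: sharp bounds in Kolmogorov's problem of types

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $k$ responses are observed at each of $N$ design points, and that the model $Y=m(X)+\sigma(X)\varepsilon$ is to be tested with $m$ and $\sigma$ unrestricted. The conditional distribution functions are only assumed continuous. If $N\to\infty$ and $\log k=N^{o(1)}$, the smallest uniformly detectable departure from the model, in average Kolmogorov distance, is of exact order $\{k\min(k,\log N)\}^{-1/2}$. We also determine, up to absolute constants, how well the law of $k$ studentized observations fixes the type of a continuous distribution. In particular, the largest distance between two indistinguishable types is of order $1/k$. For the homoscedastic model and two-sample alternatives, if moreover $\log N=o(k)$, the boundary is $(\pi/2)(k\log N)^{-1/2}$, with sharp constant. A lower bound for random design and regression curves of bounded variation follows.

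*JEL classification:* C12; C14; C52

*Keywords:* Incidental parameters; Location-scale regression; Maximal invariant; Minimax testing; Model diagnostics; Order statistics

## 1. Introduction

In the location-scale regression model

$$Y=m(X)+\sigma(X)\varepsilon,\qquad \varepsilon\text{ independent of }X,\tag{1.1}$$

all conditional laws of $Y$ have the same *type*: they agree up to increasing affine maps. Einmahl and Van Keilegom (2008a) test this by estimating $m$ and $\sigma$ in windows of width $a_n$ and pooling the standardized residuals. Their theory, for a fixed error law, is on the scale $n^{-1/2}$, although a window contains only about $na_n$ observations. We ask how much any test can gain from such pooling, uniformly over the error law.

To isolate this question we remove the smoothing bias. There are $N$ design points $x_j$, and at $x_j$ we observe $Y_{j1},\dots,Y_{jk}$ with continuous distribution function $F_j$. All $n=kN$ observations are independent. Thus $N$ plays the part of $1/a_n$, and $k$ that of $na_n$. Smoothness without a quantitative bound does not restrict the values $m(x_j)$ and $\sigma(x_j)$, so the null hypothesis $H_0$ is that $F_1,\dots,F_N$ have the same type.

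Other procedures for assessing the independence of error and covariate were given by Einmahl and Van Keilegom (2008b), Neumeyer (2009) and Wornbard et al. (2026). Kotekal and Kundu (2023) found minimax rates for testing constancy of $\sigma$. Recovering a type from many small samples, each with its own location and scale, is a problem of Kolmogorov. Zinger (1956), Prokhorov (1965) and Zinger and Kagan (1977) gave conditions under which the law of the studentized sample determines the type; see also Kagan et al. (1973). Zinger (1981) gave a stability estimate in the Lévy metric. Some conditions are needed, because gaps in the support of a Fourier transform can destroy uniqueness (see, e.g., Jaming and Kolountzakis, 2003). To our knowledge, neither the size of this ambiguity nor the optimal rate as a function of $k$ and $N$ has been determined.

We prove the following.

* Continuous laws whose studentized $k$-samples have the same distribution are within $C/k$ of being of the same type. This order is attained. We obtain the whole modulus of stability, up to absolute constants (Theorem 2.1). Applying the Dvoretzky–Kiefer–Wolfowitz inequality to one sample gives only $k^{-1/2}$.
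* If $N\to\infty$ and $\log k=N^{o(1)}$, the detection boundary against arbitrary $F_1,\dots,F_N$ has order $\{k\min(k,\log N)\}^{-1/2}$ (Theorem 2.2). The effective sample size is therefore $k\log N$ rather than $kN$, and it stops growing at $k^2$.
* If also $\log N=o(k)$, the exact constant is $\pi/2$ for the homoscedastic model against two-sample alternatives (Theorem 3.1).
* For uniform random design and smooth $m$ of total variation at most one, no test uniformly detects a Kolmogorov–Smirnov dependence of size $cn^{-1/3}(\log n)^{-1/2}$ between $X$ and $\varepsilon$ (Theorem 4.1).

For $k$ and $N$ corresponding to the bandwidths of Einmahl and Van Keilegom (2008a), the boundary has order $(na_n\log n)^{-1/2}$. If $m$ and $\sigma$ were known, the two-sample alternatives in our lower bound would be detected at any distance of larger order than $n^{-1/2}$. The least favourable error laws depend on $n$, so our bounds do not conflict with limit theorems for a fixed law.

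Several ideas come from elsewhere. A rate of the same form holds for binomial mixing distributions (Tian et al., 2017; Vinayak et al., 2019). Unbiased estimation of approximating polynomials is the method of Lepski et al. (1999) and Cai and Low (2011). Hiding a phase at high frequency is familiar from multi-reference alignment (Bandeira et al., 2020), and hiding a lattice coset by Poisson summation from Micciancio and Regev (2007). Our main additional step is to reduce the distance between two arbitrary types to invariant functions of two or three quantiles, which can then be deconvolved.

Section 2 treats the location-scale model, Section 3 the homoscedastic model, and Section 4 random design. The lemmas are in the Appendix. The tests are built to prove the bounds, and their constants are not tuned for practical use.

## 2. Main results

Let $\mathcal F$ be the set of continuous distribution functions. For $F\in\mathcal F$, the quantile function $Q_F(u)=\inf\{y:F(y)\ge u\}$ is strictly increasing, and $F(Q_F(u))=u$. Define

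$$d(F,G)=\inf_{a\in\mathbb R,\ b>0}\ \sup_y|F(y)-G(a+by)|,\qquad D=\inf_{F\in\mathcal F}\frac1N\sum_{j=1}^Nd(F_j,F).$$

Then $d$ is a pseudometric that depends only on types. The number $D$ is the average Kolmogorov distance from the conditional laws to model (1.1), and it involves no choice of location or scale functional. Put

$$\rho(k,L)=\{k\min(k,L)\}^{-1/2},\qquad 1\le L\le\infty .$$

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. Total variation distance is denoted by TV. In asymptotic statements $k$ may depend on $N$, and we use the condition

**(A)** $N\to\infty$ and $\log k\le N^{o(1)}$.

Our statistics are based on the quantile ratio

$$R_F(u)=\frac{Q_F(u_2)-Q_F(u_1)}{Q_F(u_3)-Q_F(u_1)},\qquad u=(u_1,u_2,u_3),$$

which depends only on the type of $F$. An order statistic evaluates $Q_F$ at a level that is uncertain by about $k^{-1/2}$. We reduce this uncertainty by combining order statistics with signed weights.

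Fix a finite $L\ge1$ and suppose that $\rho=\rho(k,L)\le\rho_0$, a sufficiently small absolute constant. Since $\rho\ge1/k$, this makes $k$ large. Let $\ell=\lfloor k/6\rfloor-1$, let $q$ be the largest odd integer not exceeding $1/(200\rho)$, and let $\delta=1/\lfloor q/10^4\rfloor$. Then

$$16q\le\ell,\qquad 9q^2/\ell\le L/10,\qquad \rho\le\delta\le\min(C\rho,1/10).\tag{2.1}$$

A *cube* is a product $E=E_1\times E_2\times E_3$ of intervals of the form $(i\delta,(i+1)\delta)\subset(0,1)$, with $E_3$ to the right of $E_1$. Its *core* is the concentric open cube of side $\delta/2$.

Let $b_{a,\ell}(u)=(\ell+1)\binom\ell a u^a(1-u)^{\ell-a}$, the density of the $(a+1)$th order statistic of $\ell+1$ uniform variables. For $r=1,2,3$, let $K_r=\sum_ac_{r,a}b_{a,\ell}$ be the probability density of Lemma A.2, centred at the midpoint of $E_r$. From a sample of size $k$ take three disjoint subsamples of size $\ell+1$, with order statistics $Y^r_{(1)}<\dots<Y^r_{(\ell+1)}$, and set

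$$Z(E,t)=\sum_{a_1,a_2,a_3=0}^{\ell}c_{1,a_1}c_{2,a_2}c_{3,a_3}\,
I\left(\frac{Y^2_{(a_2+1)}-Y^1_{(a_1+1)}}{Y^3_{(a_3+1)}-Y^1_{(a_1+1)}}\le t\right).$$

This statistic is invariant under increasing affine maps. By Lemma A.2 and (2.1),

$$|Z|\le B:=Ce^{L/10},\qquad \Psi_F(E,t):=\mathbb E_FZ(E,t)=P(R_F(U)\le t),\tag{2.2}$$

where $U$ has density $K_1\otimes K_2\otimes K_3$. In particular, $\Psi_F(E,\cdot)$ is a continuous distribution function.

We say that $t$ *separates* $F$ and $G$ on a set if $R_F-t$ and $R_G-t$ have opposite constant signs there. The vector $U$ lies in the core of $E$ with probability at least $1-3\cdot256/(q\delta)>0.9$. Hence

$$t\text{ separates }F\text{ and }G\text{ on the core of }E\ \Longrightarrow\ |\Psi_F(E,t)-\Psi_G(E,t)|\ge0.8.\tag{2.3}$$

The first theorem concerns a single sample. Let $\mathcal S_k(F)$ be the law of $((Y_i-\bar Y)/s)_{i\le k}$, where $\bar Y$ and $s$ are the mean and standard deviation of a sample from $F$. Let

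$$\omega_k(\eta)=\sup\{d(F,G):F,G\in\mathcal F,\ \mathrm{TV}(\mathcal S_k(F),\mathcal S_k(G))\le\eta\}.$$

**Theorem 2.1.** *There are absolute constants $c,C,\eta_0>0$ such that, for all $k\ge3$ and $0\le\eta\le\eta_0$,*

$$c\,\rho(k,\log(1/\eta))\le\omega_k(\eta)\le C\rho(k,\log(1/\eta)).$$

*In particular, $c/k\le\omega_k(0)\le C/k$.*

**Proof.** Let $L=\log(1/\eta)$. The lower bound follows from Lemma A.6, because studentizing removes a common shift and does not increase total variation distance.

For the upper bound we may assume $\eta>0$, since $\omega_k$ is nondecreasing and $\rho(k,L)=1/k$ for $L\ge k$. We may also assume $\rho\le\rho_0$, since $d\le1$. Let $F,G$ be as in the definition of $\omega_k(\eta)$, and suppose that $d(F,G)>3\delta$. Lemma A.3 and (2.3) give $E$ and $t$ such that

$$0.8\le|\mathbb E_FZ(E,t)-\mathbb E_GZ(E,t)|\le2B\eta\le C\eta^{9/10}.$$

The second inequality holds because $Z$ is a function of the studentized sample. This is impossible if $\eta_0$ is small. Thus $d(F,G)\le3\delta\le C\rho$. $\square$

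We now turn to the testing problem. Let

$$\mathcal R(r)=\inf_\phi\Big\{\sup_{H_0}\mathbb E\phi+\sup_{D\ge r}\mathbb E(1-\phi)\Big\},$$

where $\phi$ ranges over all tests, $F_1,\dots,F_N\in\mathcal F$, and an empty supremum is zero.

**Theorem 2.2.** *There are absolute constants $c,C>0$ such that:*

*(i) If $N\to\infty$, then $\mathcal R(c\rho(k,\log N))\to1$.*

*(ii) If (A) holds, then $\mathcal R(C\rho(k,\log N))\to0$.*

**Proof.** (i) Apply Lemma A.6 with $L=2\log N$. Under the null, generate the $N$ samples independently from $\mu_+$. Under the alternative, use $\mu_+$ for $j\le N/2$ and $\mu_-$ for the other $j$. Given the random shifts, the first scheme satisfies $H_0$. By the triangle inequality, the second has

$$D\ge d(F_+,F_-)/3\ge c\rho(k,\log N).$$

The total variation distance between the two schemes is at most $Ne^{-L}=1/N$, so $\mathcal R\ge1-1/N$.

(ii) Take $L=\log N$. If $\rho>\rho_0$, the alternative is empty for large $C$. Otherwise it suffices, by (2.1), to detect $D\ge4\delta$.

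At each design point compute two independent copies $Z_j,Z'_j$ of $Z$, using six disjoint subsamples. With bars denoting averages over $j$, put

$$T_n=\sup_{E,t}\big\{\overline{ZZ'}(E,t)-\bar Z(E,t)\bar Z'(E,t)\big\},\qquad A=\lfloor N^{1/60}\rfloor .$$

Call a distribution function $G$ *close to* $F\in\mathcal F$ if $\|G-F\|_\infty\le A\delta$ and if $|G(I)-F(I)|\le\delta/100$ for every interval $I$ with $F(I)\le10/A$. Let $\hat F_j$ be the empirical distribution function at $x_j$. We reject in either of two cases:

1. $T_n>N^{-1/4}$.
2. $\delta\le A^{-3}$, and there is no $F\in\mathcal F$ such that every $\hat F_j$ is close to some law of the type of $F$.

The second event is the complement of a projection of a Borel set, so it is universally measurable. All estimates below are uniform in $F_1,\dots,F_N$.

*Step 1: stochastic bounds.* Write $\Psi_j=\Psi_{F_j}$ and

$$v(E,t)=N^{-1}\sum_j\{\Psi_j(E,t)-\bar\Psi(E,t)\}^2 .$$

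Given the data, the vector $(Z_j,Z_j')_{j\le N}$ takes at most $\delta^{-3}(2Nk^3+1)\le3n^6$ values as $(E,t)$ varies. Apply symmetrization and the maximal inequality for finitely many Rademacher sums to each of the three averages in $T_n$. By (2.2) and (A),

$$\mathbb E\,|T_n-\sup_{E,t}v(E,t)|\le CB^2\sqrt{(\log n)/N}=o(N^{-1/4}).\tag{2.4}$$

Next, if $\delta\le A^{-3}$, then

$$P(\hat F_j\text{ is close to }F_j\text{ for all }j)\to1.\tag{2.5}$$

To see this, reduce to uniform samples and note that $k\delta^2\ge1/\log N$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the first requirement fails for a given $j$ with probability at most $2\exp(-2A^2/\log N)$.

For the second requirement, consider intervals of length at most $11/A$ with endpoints on a grid of mesh $\delta/1000$. There are at most $Ck^2$ of them, and it suffices that each has deviation at most $\delta/200$. By Bernstein's inequality, this fails for a given interval with probability at most

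$$2\exp\{-ck\delta^2/(A^{-1}+\delta)\}\le2\exp(-cA/\log N).$$

By (A), $A/\log N$ is of larger order than $\log n$, so a union bound proves (2.5).

Under $H_0$ we have $v\equiv0$. Thus (2.4) and (2.5) show that the size of the test tends to zero.

*Step 2: one cube serves many pairs.* Let $D\ge4\delta$. The average of $d(F_i,F_j)$ over all ordered pairs is then at least $4\delta$. Call a pair *far* if $d(F_i,F_j)>3\delta$. We show that either the second rule rejects on the whole event in (2.5), or there is a cube $E$ such that

$$\sup_t|\Psi_i(E,t)-\Psi_j(E,t)|\ge0.8\quad\text{for a fraction at least }A^{-12}\text{ of all pairs.}\tag{2.6}$$

Suppose first that $\delta>A^{-3}$. As $d\le1$, a fraction at least $\delta$ of the pairs is far. There are at most $\delta^{-3}$ cubes, so Lemma A.3, (2.3) and the pigeonhole principle give (2.6).

Now let $\delta\le A^{-3}$, and suppose that some sample in the event (2.5) is not rejected by the second rule. Affine transformations of the $F_j$ change neither $d$ nor $\Psi_j$. We may therefore assume that, for this sample, each $\hat F_j$ is close both to $F_j$ and to a common $F$. Put $e_j=F_j-F$. Then $\|e_j\|_\infty\le2A\delta$. Consequently $d(F_i,F_j)\le4A\delta$, and a fraction at least $1/(4A)$ of the pairs is far.

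For $l=1,\dots,A$, let

$$I_l=\{y:(l-2)/A\le F(y)\le(l+1)/A\}.$$

This interval has mass at most $10/A$ under both $F$ and $F_j$, so $e_j$ oscillates by at most $\delta/50$ on it. Choose $y_l\in I_l$, and call $\lfloor50e_j(y_l)/\delta\rfloor$ the $l$th *label* of $j$. It takes at most $202A$ values. If $i$ and $i'$ have the same $l$th label, then $|F_i-F_{i'}|\le3\delta/50$ on $I_l$.

Assign to a grid interval the index $l$ for which its left endpoint lies in $[(l-1)/A,l/A)$. For large $N$ we have $3A\delta\le1/A$, so every $Q_{F_i}$ maps this grid interval into $I_l$. Hence, if $i$ and $i'$ have the same $l$th label,

$$Q_{F_i}(u-\delta/4)\le Q_{F_{i'}}(u)\le Q_{F_i}(u+\delta/4)\tag{2.7}$$

for all $u$ in the open middle half of the grid interval.

For each far pair $(i,j)$, choose a cube and a number $t\in(0,1)$ by Lemma A.3. Record the indices of the three sides of the cube, together with the six corresponding labels of $i$ and $j$. There are at most $CA^9$ records, so one record is shared by a fraction at least $cA^{-10}$ of all pairs.

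Fix a pair $(i,j)$ with this record, along with its $E$ and $t$. Let $(i',j')$ be any pair with the same record. On $E$, the sign of $R_{F_i}(u)-t$ is that of

$$Q_{F_i}(u_2)-(1-t)Q_{F_i}(u_1)-tQ_{F_i}(u_3).$$

By (2.7), the corresponding expression for $i'$ at a point of the core lies between the values for $i$ at two points of $E$. It therefore has the same sign. The same is true of $j'$ and $j$. Thus $t$ separates $F_{i'}$ and $F_{j'}$ on the core, and (2.3) gives (2.6) for large $N$.

*Step 3: conclusion.* Assume (2.6). A fraction at least $A^{-12}/2$ of the indices $j$ then satisfies $\sup_t|\Psi_j(E,t)-\bar\Psi(E,t)|\ge0.4$. By monotonicity, each of them deviates by at least $0.3$ at one of the nine deciles of $\bar\Psi(E,\cdot)$. At one of these deciles, therefore,

$$v(E,t)\ge0.09A^{-12}/18\ge N^{-1/5}/200 .$$

By (2.4), the first rule rejects with probability tending to one. $\square$

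## 3. The homoscedastic model

Now let $\sigma$ be constant, and allow the error law to change once, at the middle of the design:

$$F_j=F(\cdot-m(x_j))\ \text{ for }j\le N/2,\qquad F_j=G(\cdot-m(x_j))\ \text{ for }j>N/2 .$$

Here $F,G\in\mathcal F$ and $m$ are unknown. Put

$$d_0(F,G)=\inf_a\sup_y|F(y)-G(y+a)|.$$

Let $\mathcal R_0(r)$ be the minimax sum of error probabilities for testing $F=G$ against $d_0(F,G)\ge r$.

**Theorem 3.1.** *Assume (A) and $\log N=o(k)$. For fixed $\alpha>0$,*

$$\mathcal R_0\left(\frac{\alpha}{\sqrt{k\log N}}\right)\longrightarrow\begin{cases}1,&\alpha<\pi/2,\\0,&\alpha>\pi/2.\end{cases}$$

*The first statement remains true with $d$ in place of $d_0$.*

**Proof.** *Lower bound.* Use Lemma A.5(b) with $\lambda^2=(1+3\epsilon)\mathcal Ik\log N$. Its conditions hold for large $N$, and the squared Hellinger distance between $\mu_+$ and $\mu_-$ is $o(1/N)$. The two schemes in the proof of Theorem 2.2(i) thus have total variation distance $o(1)$. By Lemma A.4,

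$$d_0(F_+,F_-)\ge d(F_+,F_-)\ge\frac{\pi(1-2\kappa-o(1))}{\sqrt{1+3\epsilon}}\cdot\frac{f_0(0)}{\sqrt{\mathcal I}}\cdot\frac1{\sqrt{k\log N}} .$$

As $\nu\downarrow0$, we have $f_0(0)\sim\nu/2$ and $\mathcal I\sim\nu f_0(0)\int\cosh^{-2}y\,dy\sim\nu^2$. Choosing $\nu,\kappa,\epsilon$ small proves the claim for every $\alpha<\pi/2$.

*Upper bound, Step 1: a Lipschitz invariant.* For $0\le s\le1$ and $t\ge0$, let $\psi_F(s,t)$ be the length of the interval

$$\{z:0<z<\min(s,1-s),\ Q_F(s+z)-Q_F(s-z)\le t\}.$$

If $z$ belongs to this set at $s$, then $z-|s-s'|$, when positive, belongs to it at $s'$. So $\psi_F(\cdot,t)$ is 1-Lipschitz, and it vanishes at $0$ and $1$. We claim that

$$d_0(F,G)\le\sup_{s,t}|\psi_F(s,t)-\psi_G(s,t)|.\tag{3.1}$$

Let $0<r<d_0(F,G)$. No number $a$ satisfies both $Q_G(u-r)\le Q_F(u)+a$ on $(r,1)$ and $Q_F(u)+a\le Q_G(u+r)$ on $(0,1-r)$, because these inequalities imply $|F(y)-G(y+a)|\le r$ for all $y$. Hence there are $u,u'$ with

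$$Q_G(u-r)-Q_G(u'+r)>Q_F(u)-Q_F(u').$$

Put $s=(u+u')/2$ and $z=|u-u'|/2$.

If $u\ge u'$, the display forces $z>r$. With $t=Q_F(u)-Q_F(u')$, we get $\psi_F(s,t)\ge z$ and $\psi_G(s,t)\le z-r$.

If $u<u'$, take $t=Q_G(u'+r)-Q_G(u-r)$. Then $\psi_G(s,t)\ge z+r$ and $\psi_F(s,t)\le z$. This proves (3.1).

*Step 2: the test.* For an ordered sample of size $k$ and $a=0,\dots,k-2$, define

$$V_a(t)=\frac1{2k}\sum_{i=1}^{a+1}\ \sum_{l=a+2}^k2^{-(l-i-1)}\binom{l-i-1}{a+1-i}I(Y_{(l)}-Y_{(i)}\le t).$$

Evaluate the joint density of the $i$th and $l$th uniform order statistics at $(s-z,s+z)$, and multiply it by $2^{-(l-i-1)}\binom{l-i-1}{a+1-i}$. The result is

$$k!\,\frac{(s-z)^{i-1}z^{a+1-i}}{(i-1)!\,(a+1-i)!}\cdot\frac{z^{l-a-2}(1-s-z)^{k-l}}{(l-a-2)!\,(k-l)!}.$$

By the binomial theorem these terms sum to $k\,b_{a,k-2}(s)$. The change of variables has Jacobian 2, so

$$\mathbb E_FV_a(t)=\int_0^1\psi_F(s,t)b_{a,k-2}(s)\,ds.\tag{3.2}$$

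Changing one observation changes $V_a(t)$ by at most $3/(2k)$. To see this, start a walk at $(i,l)=(a+1,a+2)$, and at each step decrease $i$ or increase $l$ by one, with equal probabilities. Stop when it leaves $\{1,\dots,k\}^2$ or when $Y_{(l)}-Y_{(i)}>t$. The expected stopping time is $2kV_a(t)$. The order statistics of two samples differing in one observation interlace. So once the walk has stopped for one sample, it stops for the other as soon as it has made a further step in each direction. This takes three steps on average.

Let $\bar V^{1}_a$ and $\bar V^2_a$ be the averages of $V_a$ over the two halves of the design. By the bounded differences inequality (McDiarmid, 1989), each deviates from its mean by more than $x$ with probability at most $2e^{-cnx^2}$.

These averages are nondecreasing in $t$, and their means are continuous and bounded by $1/2$. For each $a$, take a grid of at most $n+1$ values of $t\in[0,\infty]$ between which the mean increases by at most $1/n$. A union bound then shows that the deviations are $O_P(\sqrt{(\log n)/n})$, uniformly in $a$, $t$, $F$ and $G$.

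We reject if

$$\sup_{a,t}|\bar V_a^1(t)-\bar V^2_a(t)|>\eta_n:=n^{-1/2}\log n .$$

The size tends to zero. By (3.1) and (3.2), it remains to prove the following statement, uniformly in $\chi$. If $\chi$ is 2-Lipschitz on $[0,1]$, vanishes at the endpoints, and satisfies $|\int\chi b_{a,k-2}|\le2\eta_n$ for all $a$, then

$$\|\chi\|_\infty\le(\pi/2+o(1))(k\log N)^{-1/2}.\tag{3.3}$$

*Step 3: deconvolution.* We use the theorem of Favard (1937) and Akhiezer and Krein (1937). Let $g$ be a $2\pi$-periodic Lipschitz function with Fourier coefficients $g_j$, and let $\Omega\ge1$ be an integer. Then

$$\Big\|g-\sum_{|j|<\Omega}\frac{j\pi}{2\Omega}\cot\Big(\frac{j\pi}{2\Omega}\Big)g_je^{ij\cdot}\Big\|_\infty\le\frac{\pi}{2\Omega}\mathrm{Lip}(g),\tag{3.4}$$

where the multiplier at $j=0$ is one. All the multipliers lie in $[0,1]$.

Fix $0<\gamma<1/2$ and set

$$\ell_1=\lfloor\gamma k\rfloor,\quad\ell_2=k-2-\ell_1,\quad\Omega=\lfloor2(1-\gamma)\sqrt{k\log N}\rfloor,\quad W=\sqrt{(\log N)/k}.$$

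Let $\beta$ be the envelope (A.1), centred at a point $u_0$ where $|\chi|$ is largest. By (A.2), $\beta(u_0)=1-o(1)$. Extend $g=\chi\beta$ by zero to $[0,2\pi]$, and then periodically. Its Lipschitz constant is at most $2+\|\chi\|_\infty/W$. Since $\Omega W\to\infty$, (3.4) gives

$$(1-o(1))\|\chi\|_\infty\le\frac\pi\Omega+\sum_{|j|<\Omega}|g_j|.\tag{3.5}$$

For $|j|<\Omega$, let $P$ be the Taylor polynomial of $e^{-ijs}$ at zero, of degree $\ell_0=20\Omega=o(k)$. On $[0,1]$, every Taylor polynomial of degree at least $10\Omega$ has error at most $(e/10)^{10\Omega}\le e^{-\Omega}$. Hence $|P^{(l)}|\le2\Omega^l$ for $l\le10\Omega$. For all $l$ we have $|P^{(l)}|\le e^\Omega\Omega^l$. Put

$$x=\frac{\Omega^2}{4(\ell_2-\ell_0)}=(1-\gamma+o(1))\log N=o(\Omega).$$

The sum in Lemma A.1 is then at most $4e^x+e^{2\Omega}\sum_{l>10\Omega}x^l/l!\le9e^x$. Thus $\|P\beta\|_{k-2}\le9We^{x/2}$, and

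$$2\pi|g_j|\le\Big|\int_0^1\chi P\beta\Big|+e^{-\Omega}\le18\eta_nWe^{x/2}+e^{-\Omega}.$$

By (A), it follows that

$$\sum_{|j|<\Omega}|g_j|\le k^{-1/2}N^{-\gamma/2+o(1)}+\Omega e^{-\Omega}=o(1/\Omega).$$

Now (3.5) yields $\|\chi\|_\infty\le(1+o(1))\pi/\Omega$. As $\gamma$ is arbitrary, (3.3) follows. $\square$

We do not know whether $\pi/2$ is also the exact constant when the scales are unknown.

## 4. Random design

The lower bound carries over to $n$ independent copies of $(X,Y)$. Let $m$ and $\sigma$ be the conditional mean and standard deviation, let $\varepsilon=(Y-m(X))/\sigma(X)$, and put

$$\Delta=\sup_{x,y}|P(X\le x,\varepsilon\le y)-P(X\le x)P(\varepsilon\le y)|.$$

This is the quantity estimated by the Kolmogorov–Smirnov statistic of Einmahl and Van Keilegom (2008a).

Let $\mathcal P(C_0)$ consist of the laws with the following properties: $X$ is uniform on $[0,1]$; the conditional density is infinitely differentiable in $(x,y)$ and satisfies $C_0^{-1}\le e^{|y|}f(y|x)\le C_0$; and $m$ has total variation at most one.

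**Theorem 4.1.** *There are $c,C_0>0$ with the following property. Within $\mathcal P(C_0)$, the minimax sum of error probabilities for testing (1.1) against $\Delta\ge cn^{-1/3}(\log n)^{-1/2}$ tends to one. This holds even if $\sigma$ is constant under the null hypothesis.*

**Proof.** Let $N$ be the largest even integer not exceeding $c_1n^{1/3}$, where $c_1$ is small. Put $k=\lceil2n/N\rceil$ and $L=2\log N$. Then $L=o(k)$, so the last part of Lemma A.6 applies.

Divide $[0,1]$ into $N$ equal cells. On cell $j$, let $Y$ have density $f_\pm(\cdot-\xi_j)$, where the $\xi_j$ are independent shifts as in the definition of $\mu_\pm$. Under the null use the plus sign throughout. Under the alternative use the minus sign for $j>N/2$.

With probability tending to one, no cell contains more than $k$ design points. Conditionally on such a design, the two schemes have total variation distance at most $Ne^{-L}=1/N$.

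Next modify the laws on intervals of total length $n^{-2}$ around the cell boundaries. Interpolate the shifts smoothly and monotonically. Under the alternative, also pass from $f_+$ to $f_-$ through convex combinations with a smooth monotone weight. This changes the law of the data by at most $1/n$ in total variation.

The sum $\sum_j|\xi_j|$ has mean at most $CNk^{-1/2}\le Cc_1^{3/2}$ and variance at most $CN/k\to0$. By (A.3), the means of $f_+$ and $f_-$ tend to zero. So if $c_1$ is small and $C_0$ is large, the modified laws belong to $\mathcal P(C_0)$ with prior probability tending to one.

Finally, evaluation at $x=1/2$ shows that under the alternative

$$\Delta\ge\tfrac14d(F_+,F_-)-O(n^{-2})\ge cn^{-1/3}(\log n)^{-1/2}.\qquad\square$$

Each null law used here satisfies condition (F) of Einmahl and Van Keilegom (2008a), which requires finite derivatives but no common bound on them. The theorem makes no claim about $m$ in a fixed Hölder ball.

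## Appendix A

For a polynomial $R=\sum_{a=0}^\ell c_ab_{a,\ell}$, write $\|R\|_\ell=\sum_a|c_a|$. Let $\mathbb E_u$ denote expectation for independent Bernoulli$(u)$ variables $\zeta_i$. For $u_0\in[0,1]$, $\ell_1\ge1$ and $W\ge1/\ell_1$, define the envelope

$$\beta(u)=\mathbb E_u\Big(1-\frac1W\Big|\frac1{\ell_1}\sum_{i\le\ell_1}\zeta_i-u_0\Big|\Big)_+.\tag{A.1}$$

It takes values in $[0,1]$ and satisfies

$$\beta(u)\ge1-\frac{|u-u_0|+\frac12\ell_1^{-1/2}}W,\qquad\mathrm{Lip}(\beta)\le\frac1W,\qquad\int_0^1\beta\le3W.\tag{A.2}$$

The first bound follows from the Cauchy–Schwarz inequality, and the second from the monotone coupling of Bernoulli variables. The third holds because $\sum_{i\le\ell_1}\zeta_i$ is uniform on $\{0,\dots,\ell_1\}$ when $u$ is uniform.

**Lemma A.1.** *Let $\ell=\ell_1+\ell_2$, and let $P$ be a real or complex polynomial of degree at most $\ell_0<\ell_2$. Then*

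$$\|P\beta\|_\ell\le3W\sup_{0\le u\le1}\Big(\sum_{l=0}^{\ell_0}\frac{|P^{(l)}(u)|^2}{l!\,\{4(\ell_2-\ell_0)\}^l}\Big)^{1/2}.$$

**Proof.** If $R(u)=\mathbb E_uT(\zeta_1,\dots,\zeta_\ell)$, then $c_a=\mathbb E(T\mid\sum\zeta_i=a)/(\ell+1)$. Hence $\|R\|_\ell\le\int_0^1\mathbb E_u|T|\,du$.

Let $\tilde P$ be the unique symmetric multi-affine polynomial in the last $\ell_2$ variables with $\tilde P(u,\dots,u)=P(u)$. For every $u$,

$$\tilde P(\zeta)=\sum_l\frac{P^{(l)}(u)}{l!\binom{\ell_2}l}\sum_{|S|=l}\ \prod_{i\in S}(\zeta_i-u).$$

The products are orthogonal. Thus $\mathbb E_u\tilde P=P(u)$, and

$$\mathbb E_u|\tilde P|^2=\sum_l\frac{|P^{(l)}(u)|^2\{u(1-u)\}^l}{l!^2\binom{\ell_2}l},$$

which is at most the sum in the statement. Take for $T$ the product of $\tilde P$ and the random variable in (A.1). Independence and (A.2) finish the proof. $\square$

**Lemma A.2.** *Let $q$ be a positive odd integer, $\ell\ge16q$ and $u_0\in[0,1]$. There is a polynomial probability density $K$ on $[0,1]$, of degree at most $\ell$, such that*

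$$\int_{|u-u_0|>x}K(u)\,du\le\frac{64}{qx}\quad(x>0),\qquad\|K\|_\ell\le Ce^{3q^2/\ell}.$$

**Proof.** Put

$$P(u)=\Big(\frac{\sin(q\arcsin z)}{qz}\Big)^2,\qquad z=\frac{u-u_0}2 .$$

Since $q$ is odd, $P$ is a polynomial of degree $2q-2$. For $|u-u_0|\le2$ it satisfies $0\le P\le\min\{1,4q^{-2}(u-u_0)^{-2}\}$. For $|u-u_0|\le1/q$ it satisfies $P\ge1/4$.

By V. A. Markov's coefficient inequality, a polynomial of degree at most $r$ that is bounded by one on $[-1,1]$ has $l$th derivative at zero bounded by $r^l$. Applying this on $[u-1,u+1]$ gives $|P^{(l)}(u)|\le(2q)^l$ for $u\in[0,1]$.

Take $\ell_1=\lfloor\ell/2\rfloor$ and $W=2/q+\ell_1^{-1/2}$. By (A.2), $\beta\ge1/2$ when $|u-u_0|\le1/q$, so $\int_0^1P\beta\ge1/(8q)$. Let $K=P\beta/\int_0^1P\beta$. The tail bound follows from the upper bound on $P$. Lemma A.1 gives $\|K\|_\ell\le24qWe^{2q^2/\ell}\le Ce^{3q^2/\ell}$. $\square$

**Lemma A.3.** *Let $1/\delta\ge10$ be an integer, and let $F,G\in\mathcal F$ satisfy $d(F,G)>3\delta$. Then some $t\in(0,1)$ separates $F$ and $G$ on some cube.*

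**Proof.** For $u=2\delta,3\delta,\dots,1-2\delta$, consider the vertical segments

$$\{Q_F(u)\}\times[Q_G(u-\delta),Q_G(u+\delta)].$$

Suppose that a line $y\mapsto a+by$ meets them all. The last segment lies strictly above the first, so $b>0$. We have $|G(a+bQ_F(u))-u|\le\delta$ at every grid point. Monotonicity then gives $|F(y)-G(a+by)|\le3\delta$ for all $y$, a contradiction.

The pairs $(a,b)$ whose line meets a given segment form a convex set. By Helly's theorem, some three segments, at levels $v_1<v_2<v_3$, are met by no common line. Put $t=R_F(v_1,v_2,v_3)\in(0,1)$ and

$$\Lambda_F(u)=Q_F(u_2)-(1-t)Q_F(u_1)-tQ_F(u_3),$$

and define $\Lambda_G$ with the same $t$. Then $\Lambda_F(v_1,v_2,v_3)=0$. The absence of a common line means that

$$\Lambda_G(v_1+\delta,v_2-\delta,v_3+\delta)>0\quad\text{or}\quad\Lambda_G(v_1-\delta,v_2+\delta,v_3-\delta)<0 .$$

Both functions are strictly increasing in $u_2$ and strictly decreasing in $u_1$ and $u_3$. In the first case, $\Lambda_F<0<\Lambda_G$ on $(v_1,v_1+\delta)\times(v_2-\delta,v_2)\times(v_3,v_3+\delta)$. In the second, $\Lambda_G<0<\Lambda_F$ on $(v_1-\delta,v_1)\times(v_2,v_2+\delta)\times(v_3-\delta,v_3)$. On a cube we have $u_3>u_1$, so these are also the signs of $R_F-t$ and $R_G-t$. $\square$

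We now construct the least favourable laws. Each is a smooth density multiplied by a fine periodic comb, and the two differ only in the position of the smooth factor relative to the teeth. A shift by a whole number of periods leaves the teeth in place, which makes this relative position hard to observe.

Fix $0<\kappa\le1/4$. Let $h\ge\kappa$ be smooth, even and 1-periodic, with $\int_0^1h=1$ and $h=\kappa$ on $[1/20,19/20]$. Let $f_0$, with distribution function $F_0$, be a density proportional either to $(\sin y/y)^4$ or to $(\cosh y)^{-\nu}$, where $\nu>0$. For $p>0$ put $\lambda=2\pi/p$ and

$$f_\pm(y)=z_p^{-1}f_0(y\mp p/4)\,h(y/p),$$

with distribution functions $F_\pm$. By symmetry, the normalizing constant $z_p$ is the same for both signs. If a smooth $g$ and its first three derivatives are integrable, three integrations by parts give

$$\int g(y-\theta)h(y/p)\,dy=\int g+O(p^3),\quad\text{uniformly in }\theta.\tag{A.3}$$

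In particular, $z_p=1+O(p^3)$.

**Lemma A.4.** *For fixed $f_0$ and $h$, as $p\to0$, we have $d(F_+,F_-)\ge(\frac12-\kappa-o(1))f_0(0)p$.*

**Proof.** The function $\Gamma(z)=\int_0^z(h-1)$ is periodic with mean zero, and equals $(1-\kappa)(\frac12-z)$ on $[1/20,19/20]$. Two integrations by parts and Taylor's formula give, uniformly in $y$,

$$F_\pm(y)=F_0\big(y+p\Gamma(y/p)\mp p/4\big)+O(p^2).$$

Call $p(j+[1/20,19/20])$ the $j$th *gap*. For $y$ in this gap,

$$F_\pm(y)=F_0\big(p(j+\tfrac12\mp\tfrac14+e)\big)+O(p^2)\quad\text{for some }|e|\le\kappa/2.\tag{A.4}$$

We need only consider $a,b$ with $\sup_y|F_+(y)-F_-(a+by)|\le f_0(0)p$. For these, $\|F_0-F_0(a+b\,\cdot)\|_\infty=O(p)$. Comparing quartiles gives $1/2\le b\le2$ for small $p$.

The points $y\in[0,p]$ outside the gaps have measure $p/10$. Those for which $a+by$ is outside the gaps have measure at most $2p/5$. So there is a $y\in[0,p]$ such that both $y$ and $a+by$ lie in gaps.

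By (A.4), $F_+(y)=F_0(ps)+O(p^2)$ and $F_-(a+by)=F_0(ps')+O(p^2)$, where $s$ is within $\kappa/2$ of $1/4$ and $s'$ is within $\kappa/2$ of $\mathbb Z+3/4$. Hence $|s-s'|\ge\frac12-\kappa$. The claim follows because $F_0$ is increasing and $f_0$ is continuous at zero. $\square$

Let $w$ be an even density. Draw a shift $\xi\in p\mathbb Z$ with $P(\xi=jp)$ proportional to $w(jp\pm p/4)$, and then draw $k$ independent observations from $f_\pm(\cdot-\xi)$. Denote their joint law, and its density, by $\mu_\pm$.

**Lemma A.5.** *(a) If $w=f_0\propto(\sin y/y)^4$ and $\lambda\ge4(k+1)$, then $\mu_+=\mu_-$.*

*(b) Let $f_0\propto\cosh^{-\nu}$, $\mathcal I=\nu\int f_0\cosh^{-2}$ and $0<\epsilon\le1$. Let $w$ be the centred normal density with variance $1/(\epsilon\mathcal Ik)$. There are $c_0,C_1>0$, depending only on $\nu$, $\epsilon$ and $h$, such that for $C_1\sqrt k\le\lambda\le c_0k$,*

$$\int(\sqrt{\mu_+}-\sqrt{\mu_-})^2\le C_1\exp\Big(-\frac{\lambda^2}{(1+2\epsilon)\mathcal Ik}\Big).$$

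**Proof.** For $y\in\mathbb R^k$, put

$$g_y(\theta)=w(\theta)\prod_if_0(y_i-\theta),\qquad S=p\sum_jw(jp+p/4),\qquad M(y)=\frac{\prod_ih(y_i/p)}{Sz_p^k}.$$

Write $\hat g_y(\omega)=\int g_y(\theta)e^{-i\omega\theta}d\theta$. Periodicity of $h$ and Poisson summation give

$$\mu_\pm(y)=M(y)\,p\sum_jg_y(jp\pm p/4)=M(y)\sum_{l\in\mathbb Z}(\pm i)^l\hat g_y(l\lambda).\tag{A.5}$$

In case (a), $\hat g_y$ is continuous and supported in $[-4(k+1),4(k+1)]$. Only the term $l=0$ remains, which proves (a).

In case (b), let $\bar\mu(y)=M(y)\int g_y$ be the term $l=0$, and put $\tau=\lambda/\{(1+2\epsilon)\mathcal Ik\}$. Constants may now depend on $\nu$, $\epsilon$ and $h$. Taking $c_0$ small makes $\tau$ small. Taking $C_1$ large gives $\lambda\tau\ge1$, $kp^3\le1$, $z_p^{-k}\le C$ and, by Poisson summation, $S\ge1/2$.

The function $g_y$ is analytic in $|\mathrm{Im}\,\theta|<\pi/2$, with Gaussian decay. Shifting the contour gives

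$$|\hat g_y(l\lambda)|\le e^{-|l|\lambda\tau}\int|g_y(\theta+i\tau)|\,d\theta .$$

By (A.5) and the Cauchy–Schwarz inequality,

$$\int\frac{(\mu_\pm-\bar\mu)^2}{\bar\mu}\le16e^{-2\lambda\tau}\iint\frac{|g_y(\theta+i\tau)|^2}{g_y(\theta)}M(y)\,dy\,d\theta.\tag{A.6}$$

Now $|w(\theta+i\tau)|^2/w(\theta)=w(\theta)e^{\epsilon\mathcal Ik\tau^2}$. For real $x$ and small $\tau$,

$$\frac{|f_0(x\pm i\tau)|^2}{f_0(x)}=f_0(x)\Big(1-\frac{\sin^2\tau}{\cosh^2x}\Big)^{-\nu}\le f_0(x)\Big(1+\frac{(1+\epsilon)\nu\tau^2}{\cosh^2x}\Big).$$

By (A.3), each of the $k$ integrations over a coordinate of $y$ in (A.6) contributes a factor at most $1+(1+\epsilon)\mathcal I\tau^2+Cp^3$. Thus (A.6) is at most

$$C\exp\{-2\lambda\tau+(1+2\epsilon)\mathcal Ik\tau^2\}=C\exp\Big(-\frac{\lambda^2}{(1+2\epsilon)\mathcal Ik}\Big).$$

Finally, $(\sqrt{\mu_+}-\sqrt{\mu_-})^2\le2\sum_\pm(\mu_\pm-\bar\mu)^2/\bar\mu$. Enlarging $C_1$ if necessary completes the proof. $\square$

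**Lemma A.6.** *For all $k\ge1$ and $1\le L\le\infty$, the construction can be made so that*

$$d(F_+,F_-)\ge c\rho(k,L),\qquad\mathrm{TV}(\mu_+,\mu_-)\le e^{-L}.$$

*If $L\le ck$, we can also arrange that $C^{-1}\le e^{|y|}f_\pm(y)\le C$ and $\mathbb E\xi^2\le C/k$.*

**Proof.** Fix $h$ with $\kappa=1/4$, and take $\nu=\epsilon=1$. We may assume $c_0\le1$. Put $\lambda=C_2\sqrt{kL}$. Choose the absolute constant $C_2\ge\max(1,C_1)$ so large that the bound in Lemma A.5(b) is at most $e^{-2L}$, and that Lemma A.4 gives $d(F_+,F_-)\ge f_0(0)p/8$.

If $\lambda\le c_0k$, then $L\le k$ and $p$ has the order of $\rho(k,L)$. Since total variation distance is at most Hellinger distance, both displayed claims follow. The bounds on $f_\pm$ are immediate from their definition. The bound on $\mathbb E\xi^2$ follows by comparing the Gaussian sum with an integral, because $p\le Ck^{-1/2}$.

Otherwise $L>(c_0/C_2)^2k$, so $\rho(k,L)\le C/k$. Use Lemma A.5(a) with $\lambda=C_3k$, where $C_3\ge8$ is large enough for Lemma A.4 to give $d(F_+,F_-)\ge f_0(0)p/8$. Then $\mu_+=\mu_-$ and $d(F_+,F_-)\ge c/k$. $\square$
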